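\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ve}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\zbar}{\overline{z}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\kl}{kl}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Exact Threshold for Edge Sign Prediction\\ in the Troll-Trust Model, With and Without a Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the troll-trust model, the sign of a directed edge is drawn from the average of a parameter of its origin and a parameter of its destination. Le Falher, Cesa-Bianchi, Gentile and Vitale showed that if the parameters come from an i.i.d.\ prior, then the Bayes optimal sign can be recovered simultaneously on all edges whose endpoints have logarithmic degree and whose margin is large enough. We determine how large. For every graph, training set and set $F$ of target edges, we define a combinatorial quantity $\Gamma(F)$. For margins below $1/4$, and training degrees growing faster than $\ln\ln|V|$, this quantity is the exact threshold. Above it, a polynomial-time algorithm succeeds for every product prior, and for every prior if target edges close few triads. Below it, there is a product prior for which all algorithms fail. We then remove the prior. On any graph whose degrees give a logarithmic number of random training labels per node, the same guarantee holds for adversarial parameters outside a set of $O(|V|)$ edges that is identified before any label is read. The size of this set is optimal up to a constant factor.
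\end{abstract}

\section{Introduction}

Users of online platforms do not only befriend one another. They also distrust, oppose and criticize, so the links of a social network carry signs. Links are usually easier to observe than their signs. This leads to the problem of edge sign prediction: given the graph and the signs of some edges, infer the others. Two simple statistics work well for this task. One is the fraction of negative edges leaving a node (its trollness), and the other is the fraction of negative edges entering it (its untrustworthiness).

Le Falher, Cesa-Bianchi, Gentile and Vitale~\cite{LCGV} explained this success through a generative model. Each node $i$ draws a pair $(p_i,q_i)$ from an unknown prior, and edge $(i,j)$ is positive with probability $(p_i+q_j)/2$. Their classifier adds the two statistics and corrects the sum by a global bias. Their main result~\cite[Theorem~1]{LCGV} is that, with high probability, it agrees with the Bayes optimal classifier on all test edges whose endpoints have degree $\Omega(\ln|V|)$ and whose probability of being positive is bounded away from $1/2$.

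That theorem leaves two questions. First, its condition is only sufficient, and it does not say how the number of labels needed depends on the network. Second, as its authors observe, it needs the bias to be the same on all edges. This follows from the i.i.d.\ prior, and it can fail when people choose their neighbors according to their traits.

We answer the first question with a quantity $\Gamma(F)$, the \emph{critical margin}. It depends on the training degrees and on how the target edges in $F$ share their endpoints. Theorem~\ref{t:upper} gives an algorithm that recovers all edges of margin above $\Gamma(F)$. Theorem~\ref{t:lower} shows that no algorithm does better in the worst case over priors. The lower bound holds on every graph, and not only on a specially built family.

We answer the second question by estimating a separate bias for each edge. Theorem~\ref{t:anchored} shows that this costs an arbitrarily small additive error on all but $O(|V|)$ edges, under a minimum degree condition and with no expansion or connectivity assumption. On the remaining edges, adversarial parameters are thus no harder than the worst i.i.d.\ prior. Theorem~\ref{t:exceptions} shows that the exceptions are unavoidable.

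\subsection{Related work}

Edge sign prediction from local features was studied empirically in~\cite{Guha,Leskovec}. We know of no sharpening of the guarantee of~\cite{LCGV} within that literature.

Without its prior, the model is an additive two-way model observed on a bipartite graph. For such models, Chen, Xi and Yu~\cite{CXY} showed that the estimation error of one entry is governed by the effective resistance between its endpoints in the graph of observations. Entrywise bounds for pairwise comparisons on general graphs were recently given by Yang and Ma~\cite{YM}. Pananjady et al.~\cite{PMMWC} studied average errors on fixed comparison graphs. They found that rates depend on the degree sequence when items are placed at random, while consistent estimation can be impossible when they are placed adversarially.

A resistance bound, with Hoeffding's inequality and a union bound, gives the simultaneous error $\max_{e\in F}\sqrt{R_e\ln|F|/2}$ to leading order, where $R_e$ is the resistance across $e$. This is not the threshold, and it is infinite when the training graph separates the endpoints of a target edge. It also does not say when $R_e$ is small. Resistances are known to be close to sums of inverse degrees in graphs with a spectral gap~\cite{JW,LRH}. We show that after random sampling this holds on all but $O(|V|)$ edges, with no gap.

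\section{Notation and Preliminaries}\label{s:prel}

Let $G=(V,E)$ be a directed graph on $n$ nodes, with no loops or repeated edges. Each edge $e$ has a label $y_e\in\{-1,+1\}$, and $z_e=(1+y_e)/2$. The labels of a training set $E_0\subset E$ are observed, and the other edges are test edges. We write $m=|E_0|=\alpha|E|$. We call $E_0$ \emph{uniform} if it is drawn uniformly at random without replacement. Unless we say so, $E_0$ is arbitrary.

As in~\cite{LCGV}, we split each node $i$ into two \emph{vertices}, $i_{\rm out}$ and $i_{\rm in}$. Edge $e=(i,j)$ becomes the undirected edge $uv$ with $u=i_{\rm out}$ and $v=j_{\rm in}$. The training edges then form a bipartite graph $H$. Let $d_u$ be the degree of $u$ in $H$, and let $d_e=\min\{d_u,d_v\}$. Let $\zbar_u$ be the average of $z_f$ over the training edges $f$ at $u$. Thus $1-\zbar_u$ and $1-\zbar_v$ are the empirical trollness of $i$ and untrustworthiness of $j$. Let $c_e$ be the number of training \emph{triads} over $e$, that is, of nodes $k$ with $(i,k),(k,j)\in E_0$.

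Put $b_e=\mathbf 1_u-\mathbf 1_v$. Let $L=\sum_{f\in E_0}b_fb_f^\top$ be the Laplacian of $H$, with pseudoinverse $L^+$. Let $\pi_u$ be the uniform distribution on the neighbors of $u$ in $H$. For a test edge $e=uv$, define
\[
\rho_e=(\pi_v-\pi_u)^\top L^+(\pi_v-\pi_u),
\]
with $\rho_e=\infty$ if $u$ and $v$ lie in different components of $H$.

We are given a nonempty set $F$ of test edges, the \emph{targets}, and we set $d=\min_{e\in F}d_e$. Limits are taken as $n\to\infty$. The objects $G$, $E_0$, $F$ and $\alpha$ may vary with $n$, while the prior and the constants $\gamma,\ve,\delta$ are fixed. ``With high probability'' means with probability $1-o(1)$.

Finally, $\kl(z,s)$ is the relative entropy between Bernoulli laws with means $z$ and $s$. We use the two mutually inverse functions
\[
h(t)=-\tfrac12\ln(1-4t^2),\qquad \omega(x)=\tfrac12\sqrt{1-e^{-2x}} .
\]
The function $h$ is convex, with $h(t)\ge2t^2$. The function $\omega$ is concave, with $\omega(x)\le\sqrt{x/2}$.

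\section{Generative Model for Edge Labels}\label{s:gen}

Each node $i$ has parameters $p_i,q_i\in[0,1]$. Given the parameters, the labels are independent, and $e=(i,j)$ is positive with probability $\eta_e=(p_i+q_j)/2$. The Bayes optimal prediction is $y^*_e=\sgn(\eta_e-\frac12)$, and the \emph{margin} of $e$ is $|\eta_e-\frac12|$. We consider two settings. In both, for suitable $s_u$, $s_v$ and $\tau_e$,
\begin{equation}\label{e:decomp}
\eta_e=s_u+s_v-\tau_e .
\end{equation}

\paragraph{With a prior.} This is the model of~\cite{LCGV}. The pairs $(p_i,q_i)$ are i.i.d.\ from an unknown law $\mu$ with marginal means $\mu_p,\mu_q$, independently of $G$, $E_0$ and $F$. Here~\eqref{e:decomp} holds with $s_u=(p_i+\mu_q)/2$, $s_v=(\mu_p+q_j)/2$ and the common bias $\tau_e=\tau=(\mu_p+\mu_q)/2$.

\paragraph{Without a prior.} The parameters are chosen by an adversary who knows $G$, $E_0$ and $F$. Define a vector $\phi$ by $\phi(i_{\rm out})=p_i/2$ and $\phi(j_{\rm in})=-q_j/2$, so that $\eta_e=b_e^\top\phi$. Here~\eqref{e:decomp} holds with $s_u=\E\zbar_u$, $s_v=\E\zbar_v$ and the edge-dependent bias $\tau_e=(\pi_v-\pi_u)^\top\phi$.

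\section{Algorithms in the Batch Setting}\label{s:alg}

For a nonempty $S\subseteq F$, let $\deg_S(u)$ be the number of edges of $S$ at $u$. For $e=uv\in S$, consider the convex polygon
\[
A_e(S)=\Big\{(a,b)\in[0,\infty)^2:\ a\le\ln\frac{|S|}{\deg_S(u)},\quad b\le\ln\frac{|S|}{\deg_S(v)},\quad a+b\le\ln|S|\Big\}.
\]
The \emph{critical margin} of $F$ is
\[
\Gamma(F)=\max_{\emptyset\ne S\subseteq F}\ \min_{e\in S}\ g_e(S),
\qquad\text{where}\qquad
g_e(S)=\max_{(a,b)\in A_e(S)}\Big[\omega\Big(\frac a{d_u}\Big)+\omega\Big(\frac b{d_v}\Big)\Big].
\]
The intuition is as follows. With probability about $e^{-a}$, the labels at $u$ fail to distinguish the two means $\frac12\pm\omega(a/d_u)$. The polygon lists the pairs of such rare events that can be expected to meet on some edge of $S$.

Our algorithm has a single parameter $\ve>0$. Call a test edge \emph{anchored} if $\rho_e\le\ve^2/(2\ln n)$. This property does not depend on the labels. The algorithm has four steps.

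\begin{enumerate}
\item Set $F_1=F$. While $F_k\neq\emptyset$, obtain $F_{k+1}$ by removing the $\lceil|F_k|/2\rceil$ edges with the smallest values of $g_e(F_k)$. Assign to each removed edge the polygon $A_e=A_e(F_k)$.
\item For each $e=uv\in F$, let $\wh s_e$ be the midpoint of the interval
\[
I_e=\big\{s+s':\ \big(d_u\kl(\zbar_u,s),\ d_v\kl(\zbar_v,s')\big)\in A_e\big\}.
\]
\item If $e$ is anchored, let $\wh\tau_e=(\pi_v-\pi_u)^\top L^+\sum_{f\in E_0}z_fb_f$. Otherwise, let $\wh\tau_e$ be the fraction of positive labels in a fixed maximal set $M$ of node-disjoint training edges.
\item Output $\wh\eta_e=\wh s_e-\wh\tau_e$ and predict $\wh y_e=\sgn(\wh\eta_e-\frac12)$.
\end{enumerate}

Steps 1 and 2 solve convex programs in two variables, for which accuracy $1/n$ suffices. Step 3 is linear algebra. The running time is therefore polynomial. Note that $\wh y_e=y^*_e$ whenever the margin of $e$ exceeds $|\wh\eta_e-\eta_e|$. All proofs are in the appendix.

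\begin{theorem}\label{t:upper}
Let $G$, $E_0$ and $F$ be arbitrary, with $d/\ln\ln n\to\infty$.
\begin{enumerate}
\item[(a)] Without a prior, with high probability, all anchored $e\in F$ satisfy
\[
|\wh\eta_e-\eta_e|\le\Gamma(F)+\ve+o(1).
\]
This holds uniformly over the parameters.
\item[(b)] With any prior $\mu$, suppose that the size of a largest matching in $H$ tends to infinity. Then, with high probability, all $e\in F$ satisfy
\[
|\wh\eta_e-\eta_e|\le\Gamma(F)+\ve+o(1)+\min\Big\{K_\mu\sqrt{c_e/d_e},\ \sqrt{2\ln n/d}\Big\}.
\]
The constant $K_\mu$ depends only on $\mu$, and $K_\mu=0$ if $\mu$ is a product measure.
\end{enumerate}
\end{theorem}

The matching condition is weaker than the one in~\cite{LCGV}. It is automatic when $|F|\to\infty$, because a greedy choice gives a matching of size at least $\min\{\sqrt{|F|},d\}$. The last term in (b) is $o(1)$ for \emph{every} prior when $\max_{e\in F}c_e/d_e\to0$. This holds with high probability on every graph in the small training set regime, where $E_0$ is uniform, $\alpha\to0$ and $d=\Omega(\ln n)$ (Lemma~\ref{l:triads}).

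The concavity of $\omega$ gives
\begin{equation}\label{e:crude}
\Gamma(F)\le\sqrt{1-|F|^{-1/d}}\le\sqrt{2\ln n/d}\,.
\end{equation}
So for every prior and every graph, any margin above $\sqrt{8\ln n/d}+\ve+o(1)$ suffices. The analysis of~\cite[Lemma~3]{LCGV} requires margin at least $\sqrt{32\ln n/d}$ from $d$ training labels per endpoint. Part (b) therefore contains Theorem~1 of~\cite{LCGV}.

The critical margin depends on the shape of $F$ as well as on the degrees. Suppose that all endpoints have training degree $d$. If no vertex meets more than $\sqrt{|F|}$ targets, then taking $S=F$ shows that $\Gamma(F)=\sqrt{1-|F|^{-1/d}}$. If instead all targets have the same origin, then $\Gamma(F)=\frac12\sqrt{1-|F|^{-2/d}}$.

For another example, let all in-degrees and out-degrees of $G$ equal $\Delta\le n/2$. Let $E_0$ be uniform, with $\alpha\le\frac12$ and $\alpha\Delta=C\ln n$ for a large constant $C$, and let $F=E\setminus E_0$. With high probability all training degrees are $(1+O(C^{-1/2}))\alpha\Delta$. Since $\Gamma$ is monotone in the degrees,
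\[
\Gamma(F)=\big(1+O(C^{-1/2})\big)\sqrt{\ln|E|/(\alpha\Delta)}\,.
\]
The critical value of $\alpha\Delta$ for a small margin $\gamma$ is thus $(1+O(\gamma))\gamma^{-2}\ln|E|$. The sufficient value in~\cite{LCGV} is $64\gamma^{-2}\ln n$.

\subsection{Removing the Prior}

Theorem~\ref{t:upper}(a) is useful only if most edges are anchored. A condition on the degrees alone guarantees this.

\begin{theorem}\label{t:anchored}
Let every nonzero in-degree and out-degree of $G$ be at least $\Delta$. Let $E_0$ be uniform with $\alpha\Delta\ge2\ln n$, and let $X$ be the set of test edges that are not anchored. There is an event $\mathcal G$ of probability $1-o(1)$ on which every test edge has $d_e\ge\alpha\Delta/10$, and such that for all large $n$
\[
\E\big[\,|X|\,\mathbf 1_{\mathcal G}\big]\le C\,\frac{n\ln n}{\ve^2\,\alpha\Delta}\le\frac{Cn}{2\ve^2}\,,
\]
where $C$ is an absolute constant.
\end{theorem}

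On such graphs, the guarantee $\Gamma(F)+\ve+o(1)$ thus holds for adversarial parameters on all but $O(n)$ test edges, however small $\alpha$ is. For a general graph, one can first delete vertices of degree below $\Delta$ repeatedly and work on what remains. This loses at most $2n\Delta$ edges, the same bound as for the edges excluded by the degree condition of~\cite{LCGV}.

\paragraph{Further related work.} Several ideas in our proofs come from elsewhere. The Hellinger affinity, from which $h$ arises, governs the estimation of a single linear functional~\cite{JN} and, in a related form, exact recovery in block models~\cite{AS}. The maximum over subsets in $\Gamma$ is in the spirit of expectation thresholds~\cite{KK}. On anchored edges, Step~3 is the electrical flow estimator of~\cite{CXY}, applied to the bias. On the other edges it is essentially the estimator of~\cite{LCGV}. Lemma~\ref{l:foster} combines the spectral expansion of~\cite{LRH} with the trace argument behind Foster's theorem~\cite{Foster}.

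\section{Lower Bounds}\label{s:lower}

The next result shows that $\Gamma(F)$ cannot be improved on any graph, even by an algorithm that knows the prior.

\begin{theorem}\label{t:lower}
Fix $\gamma\in(0,\frac14)$ and $\ve,\delta>0$. There is a product prior $\mu$ with finite support, depending only on $\gamma,\ve,\delta$, with the following property. Let $G$, $E_0$ and $F$ be arbitrary, with $d\to\infty$ and $\Gamma(F)\ge\gamma+3\ve$. Then, for any algorithm, the probability that it outputs $y^*_e$ on all $e\in F$ of margin at least $\gamma$ is at most $\delta+o(1)$.
\end{theorem}

An adversary can draw the parameters from $\mu$, so this bound also applies without a prior. Taking $F$ to consist of anchored edges, we see that both parts of Theorem~\ref{t:upper} are tight. The number of exceptions in Theorem~\ref{t:anchored} is tight as well, for fixed $\ve$.

\begin{theorem}\label{t:exceptions}
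There is an absolute constant $c>0$ such that the following holds. Let $E_0$ be uniform, with $\alpha\le\frac12$ and $2\alpha^{-1}\ln n\le\Delta\le\sqrt n$. There are a graph on $n$ nodes whose nonzero degrees are at least $\Delta$, and a distribution over parameter vectors, with this property. Any algorithm that abstains on at most $cn\ln n/(\alpha\Delta)$ test edges, chosen from $G$ and $E_0$ alone, errs with high probability on $y^*_e$ for some other test edge $e$ of margin $\frac14$.
\end{theorem}

\section{Conclusions and Open Problems}

We have found, graph by graph, the margin at which the Bayes optimal signs of the troll-trust model become simultaneously recoverable. We have also shown that, once all degrees are large enough, the prior is needed on only $O(|V|)$ edges.

Three questions remain. Our threshold is exact in the worst case over priors, and a particular prior may allow a smaller margin. Our lower bound covers only margins below $1/4$. Finally, when $p_i$ and $q_i$ are dependent and non-anchored targets close many triads, our upper and lower bounds need not match.

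\appendix

\section{Proofs from Section~\ref{s:alg}}

\subsection{Proof of Theorem~\ref{t:upper}}

We begin with three lemmas.

\begin{lemma}\label{l:kl}
\begin{enumerate}
\item[(i)] Let $\zbar$ be the average of $\ell$ independent Bernoulli variables, and let $J=\ell\kl(\zbar,\E\zbar)$. Then $\Pr(J>a)\le2e^{-a}$ for $a\ge0$. For two independent variables of this kind, $\Pr(J+J'>a)\le4(1+a)e^{-a}$.
\item[(ii)] For $z,s,s'\in[0,1]$, we have $\frac12|s-s'|\le\omega\big(\frac12\kl(z,s)+\frac12\kl(z,s')\big)$.
\item[(iii)] If $J=\ell\kl(z,s)<\infty$ and $x\ge0$, there is $s'$ with $|s'-s|\le\sqrt{x/(2\ell)}$ and $\ell\kl(z,s')\le(J-x)_+$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first bound is Hoeffding's inequality in its relative entropy form~\cite[Theorem~1]{Hoeffding}, applied to each tail. It does not require equal means. It says that $J$ is stochastically dominated by $\ln2$ plus a standard exponential variable, which gives the second bound.

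(ii) By Jensen's inequality and then the Cauchy--Schwarz inequality,
\[
\tfrac12\kl(z,s)+\tfrac12\kl(z,s')\ge-\ln\Big(\sqrt{ss'}+\sqrt{(1-s)(1-s')}\Big)\ge-\tfrac12\ln\big(1-(s-s')^2\big)=h\big(\tfrac12|s-s'|\big).
\]

(iii) We have $|\partial_s\kl(z,s)|=|s-z|/(s(1-s))\ge4|s-z|$. So moving $s$ a distance $t\le|s-z|$ toward $z$ lowers $\kl(z,s)$ by at least $2t^2$. Move by $\sqrt{x/(2\ell)}$, stopping at $z$ if it is reached.
\end{proof}

\begin{lemma}\label{l:width}
For every $e\in F$, the interval $I_e$ contains $\zbar_u+\zbar_v$ and has half-length at most $\Gamma(F)+\sqrt{2\ln2/d}$.
\end{lemma}

\begin{proof}
The first claim holds because $(0,0)\in A_e$. Suppose that $e$ is removed in round $k$. Any two points of $I_e$ come from two points of $A_e$, and the midpoint of the latter also lies in $A_e$. By Lemma~\ref{l:kl}(ii), applied at $u$ and at $v$, the half-length of $I_e$ is at most $g_e(F_k)$.

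Let $S=\{f\in F_k:g_f(F_k)\ge g_e(F_k)\}$. Then $|S|\ge|F_k|/2$ and $\deg_S\le\deg_{F_k}$. Hence, for $f\in S$ and $(a,b)\in A_f(F_k)$, the point $\big((a-\ln2)_+,(b-\ln2)_+\big)$ lies in $A_f(S)$. Since $\omega$ is subadditive,
\[
\Gamma(F)\ge\min_{f\in S}g_f(S)\ge g_e(F_k)-2\omega(\ln2/d)\ge g_e(F_k)-\sqrt{2\ln2/d}\,.\qedhere
\]
\end{proof}

\begin{lemma}\label{l:mid}
In either setting of Section~\ref{s:gen}, let $J_u=d_u\kl(\zbar_u,s_u)$ and assume $d/\ln\ln n\to\infty$. Suppose there are numbers $x_e\ge0$ such that, for all $e=uv\in F$ and $a\ge0$,
\[
\Pr(J_u>a),\ \Pr(J_v>a)\le2e^{-a},\qquad \Pr(J_u+J_v>a)\le4(1+a)e^{x_e-a}.
\]
Then with high probability all $e\in F$ satisfy $|\wh s_e-s_u-s_v|\le\Gamma(F)+2\sqrt{x_e/d_e}+o(1)$.
\end{lemma}

\begin{proof}
Let $\lambda=3\ln\ln n$. For round $k$, consider the inequalities
\[
J_u\le\ln\frac{|F_k|}{\deg_{F_k}(u)}+\lambda,\qquad J_u+J_v\le\ln|F_k|+\lambda+2x_e ,
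\]
the first for all vertices $u$ met by $F_k$ and the second for all $e=uv\in F_k$. The degrees in $F_k$ sum to $2|F_k|$, so the first family fails with probability at most $4e^{-\lambda}$. Since $2xe^{-x}\le1$, the second fails with probability at most $4(2+\ln|F_k|+\lambda)e^{-\lambda}$. There are $O(\ln n)$ rounds, so all the inequalities hold with probability $1-O(1/\ln n)$.

On this event, put $x=\lambda+2x_e$. Then $\big((J_u-x)_+,(J_v-x)_+\big)\in A_e$. By Lemma~\ref{l:kl}(iii), $s_u+s_v$ lies within distance
\[
\sqrt{2x/d_e}\le\sqrt{2\lambda/d}+2\sqrt{x_e/d_e}
\]
of $I_e$. Lemma~\ref{l:width} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
(a) Since $e=uv$ is a test edge, the training edges at $u$ and at $v$ are disjoint. So $J_u$ and $J_v$ are independent, and by Lemma~\ref{l:kl}(i) we may apply Lemma~\ref{l:mid} with $x_e=0$.

Let $e$ be anchored. Then $u$ and $v$ lie in one component of $H$, so $\pi_v-\pi_u$ is orthogonal to the kernel of $L$. Since $\E\sum_fz_fb_f=L\phi$, we get $\E\wh\tau_e=\tau_e$. The coefficient of $z_f$ in $\wh\tau_e$ is $(\pi_v-\pi_u)^\top L^+b_f$, and the squares of these coefficients sum to $\rho_e$. Hoeffding's inequality gives
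\[
\Pr(|\wh\tau_e-\tau_e|>\ve)\le2\exp(-2\ve^2/\rho_e)\le2n^{-4}.
\]
A union bound and~\eqref{e:decomp} prove (a). None of the bounds depends on the parameters.

(b) Anchored edges are covered by (a), after conditioning on the parameters. For the other edges we use~\eqref{e:decomp} in its form with a prior.

The $2|M|$ nodes of $M$ meet every training edge, and each node meets at most two edges of any matching in $H$. Hence $|M|\to\infty$. The labels in $M$ are i.i.d.\ Bernoulli with mean $\tau$, so the common value of $\wh\tau_e$ tends to $\tau$ in probability.

Fix $e=(i,j)=uv\in F$ and condition on the parameters of $i$ and $j$. Each training label at $u$ or $v$ involves one further node $k\notin\{i,j\}$. The labels at $u$ are therefore i.i.d.\ with mean $s_u$, and those at $v$ are i.i.d.\ with mean $s_v$. The only dependence between the two families lies within the $c_e$ pairs $(z_{i,k},z_{k,j})$.

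If $\mu$ is a product measure, the two labels of a pair are independent, and we set $C_\mu=1$. Otherwise $0<\mu_p<1$, and we set $C_\mu=2/\min\{\mu_p,1-\mu_p\}$. Each value of $z_{k,j}$ then has probability at least $1/C_\mu$. In both cases, the joint law of a pair is at most $C_\mu$ times the product of its marginals. The joint law of the two families is thus at most $C_\mu^{c_e}$ times the product of their laws. So Lemma~\ref{l:mid} applies with $x_e=c_e\ln C_\mu$. This gives the first term of the minimum, with $K_\mu=2\sqrt{\ln C_\mu}$.

For the second term, apply Hoeffding's inequality and a union bound over at most $2n$ vertices. With high probability, $|\zbar_u-s_u|\le\sqrt{(\ln n+\ln\ln n)/(2d)}$ at all endpoints of $F$. Lemma~\ref{l:width} then gives $|\wh s_e-s_u-s_v|\le\Gamma(F)+\sqrt{2\ln n/d}+o(1)$.
\end{proof}

We will twice use the following comparison. A uniform subset of $\ell$ edges is an independent sample at rate $\ell/|E|$, conditioned on having its most likely size $\ell$. So the probability of any event for the uniform subset is at most $|E|+1$ times its probability for the independent sample.

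\begin{lemma}\label{l:triads}
Let $E_0$ be uniform with $\alpha\to0$, and fix $\beta>0$. With high probability, every test edge with $d_e\ge\beta\ln n$ has $c_e\le\beta d_e$.
\end{lemma}

\begin{proof}
Sample independently, and condition on the training edges at $u$. Then $c_e$ is dominated by a binomial variable with parameters $d_u$ and $\alpha$. So $c_e>\beta d_u$ has probability at most $2^{d_u}\alpha^{\beta d_u}$. For $d_u\ge\beta\ln n$, this decays faster than any power of $n$. The same holds at $v$. A union bound and the comparison above finish the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{t:anchored}}

The effective resistance in $H$ across $e=uv$ is $R_e=b_e^\top L^+b_e$, or $\infty$ if $u$ and $v$ are disconnected.

\begin{lemma}\label{l:excess}
Every test edge $e=uv$ with $d_e\ge1$ satisfies $R_e=1/d_u+1/d_v+\rho_e$.
\end{lemma}

\begin{proof}
We may assume that $u$ and $v$ are connected. Let $f=\mathbf 1_u/d_u-\mathbf 1_v/d_v$ and $g=\pi_u-\pi_v$. Then $b_e=Lf+g$ and $LL^+g=g$. Since $u$ and $v$ are not adjacent in $H$, we have $f^\top Lf=1/d_u+1/d_v$ and $f^\top g=0$. Now expand $b_e^\top L^+b_e$.
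\end{proof}

\begin{lemma}\label{l:foster}
Let $H'$ be a simple bipartite graph with degrees $d'_u\ge d_0\ge1$. Suppose that its normalized adjacency matrix $P$ has $k$ eigenvalues above $\frac12$. Then there are numbers $r_e\ge0$, one for each edge $e=uv$ of $H'$, such that $\sum_er_e\le k$ and the resistances in $H'$ satisfy
\[
R'_e\le\frac1{d'_u}+\frac1{d'_v}+\frac4{d_0^2}+r_e .
\]
\end{lemma}

\begin{proof}
Let $(\lambda_t,w_t)$ be the orthonormal eigenpairs of $P$, and let $\psi_e=\mathbf 1_u/\sqrt{d'_u}-\mathbf 1_v/\sqrt{d'_v}$. Then
\[
R'_e=\sum_{t:\,\lambda_t<1}\frac{(\psi_e^\top w_t)^2}{1-\lambda_t}\,.
\]
Let $r_e$ be the part of this sum with $\lambda_t>\frac12$. Since $\sum_e\psi_e\psi_e^\top=I-P$, we get $\sum_er_e\le k$.

The polynomial $1+\lambda+2\lambda^2$ is positive everywhere, and it is at least $1/(1-\lambda)$ for $\lambda\le\frac12$. Hence
\[
R'_e-r_e\le\|\psi_e\|^2+\psi_e^\top P\psi_e+2\|P\psi_e\|^2 .
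\]
The first term is $1/d'_u+1/d'_v$, and the second is $-2/(d'_ud'_v)\le0$. Since $u$ and $v$ have disjoint neighborhoods, $\|P\psi_e\|^2\le1/(d_0d'_u)+1/(d_0d'_v)\le2/d_0^2$.
\end{proof}

We also need a bound of Bandeira and van Handel~\cite[Corollary~3.12 and Remark~3.13]{BvH}. Let $W$ be a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent and centered. Suppose that $|W_{uv}|\le\sigma_*$ and $\max_u\sum_v\E W_{uv}^2\le\sigma^2$. Then, for an absolute constant $C_0$ and all $t\ge0$,
\begin{equation}\label{e:bvh}
\Pr\big(\|W\|\ge C_0\sigma+t\big)\le N\exp\big(-t^2/(C_0\sigma_*^2)\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:anchored}]
Discard the vertices that meet no edge of $E$. Let $A$ be the adjacency matrix of the bipartite graph formed by all of $E$. Let $D$ be the diagonal matrix of its degrees $D_u\ge\Delta$.

Let $\mathcal G$ be the event that $d_u\ge\alpha D_u/10$ for all $u$, and put $d_0=\alpha\Delta/10$. The Chernoff bound is valid for sampling without replacement~\cite[Section~6]{Hoeffding}. It shows that a given $u$ violates this inequality with probability at most $e^{-2\alpha D_u/3}\le n^{-4/3}$. So $\Pr(\mathcal G)\to1$.

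Let $e^*$ be a uniformly random test edge, and let $H'=H+e^*$. Then $H'$ is a uniform subset of $m+1$ edges, and given $H'$ the edge $e^*$ is uniform in $H'$. Let $A'$ be the adjacency matrix of $H'$, and let $\alpha'=(m+1)/|E|\le2\alpha$.

\emph{The graph $H'$ has few large eigenvalues.} Let
\[
W=\alpha^{-1}D^{-1/2}(A'-\alpha'A)D^{-1/2}.
\]
Under independent sampling at rate $\alpha'$, the bound~\eqref{e:bvh} applies with $\sigma_*=1/(\alpha\Delta)$ and $\sigma^2=2/(\alpha\Delta)$. Since $\alpha\Delta\ge2\ln n$, the probability that $\|W\|>1/40$ is $e^{-\Omega(\ln^2n)}$. By the comparison above, the same holds for the uniform subset $H'$.

Suppose that $\mathcal G$ holds and $\|W\|\le1/40$. The diagonal matrix $Q$ with entries $\sqrt{\alpha D_u/d'_u}$ then has $\|Q\|^2\le10$. The normalized adjacency matrix of $H'$ is
\[
P=\frac{\alpha'}{\alpha}\,QD^{-1/2}AD^{-1/2}Q+QWQ .
\]
The second term has operator norm at most $\frac14$. The squared Frobenius norm of the first is at most $400\sum_{u,v}A_{uv}/(D_uD_v)\le800n/\Delta$. By Weyl's inequality, $P$ has at most $k_0=12800\,n/\Delta$ eigenvalues above $\frac12$.

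\emph{A non-anchored edge has large $r_e$.} Let $\theta=\ve^2/(2\ln n)$. Suppose in addition that $e^*=uv$ is not anchored, and put $x=1/d_u+1/d_v+\theta$. Lemma~\ref{l:excess} gives $R_{e^*}>x$. Adding $e^*$ places a unit resistor in parallel, so $R'_{e^*}\ge x/(1+x)\ge x-x^2$. By Lemma~\ref{l:foster},
\[
r_{e^*}\ge\theta-\frac4{d_0^2}-\Big(\frac2{d_0}+\theta\Big)^2\ge\frac\theta2
\]
for large $n$, because $d_0\ge(\ln n)/5$.

When $H'$ has at most $k_0$ eigenvalues above $\frac12$, at most $2k_0/\theta$ of its edges have $r_e\ge\theta/2$. Since $e^*$ is uniform in $H'$,
\[
\E\big[|X|\mathbf 1_{\mathcal G}\big]=(|E|-m)\,\Pr(e^*\in X,\ \mathcal G)\le|E|\Big(\frac{2k_0}{\theta(m+1)}+e^{-\Omega(\ln^2n)}\Big)\le\frac{2k_0}{\alpha\theta}+o(1).
\]
Substituting $k_0$ and $\theta$ gives the claimed bound.
\end{proof}

\section{Proofs from Section~\ref{s:lower}}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
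We construct a prior under which the labels carry no information about the signs attached to some vertices. We then show that many target edges have their Bayes optimal prediction decided by these vertices alone.

\emph{The prior.} Let $K=\lceil\gamma/\ve\rceil$. Choose $\kappa\in(0,\frac12)$ so small that
\[
\sqrt\kappa\,\ln\frac1{1-4\gamma}\le\frac{\ve^2}2\qquad\text{and}\qquad 8\sqrt\kappa+32\kappa\le\delta .
\]
Independently for each vertex $u$, let its parameter ($p_i$ or $q_j$) be $\frac12+2\sigma_uT_u$. Here $\sigma_u$ is a uniform sign. The independent variable $T_u$ equals $0$ with probability $1-\kappa$, and is otherwise uniform on $\{\gamma/K,2\gamma/K,\dots,\gamma\}$. Thus
\[
\eta_{uv}=\tfrac12+\sigma_uT_u+\sigma_vT_v .
\]

\emph{Hidden vertices.} Condition on $T$, and call $u$ active if $T_u>0$. Let $k_u$ be the number of active neighbors of $u$ in $H$. We generate the training labels as follows.
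\begin{itemize}
\item An edge with no active endpoint gets a fair bit.
\item An edge with one active endpoint $u$ gets a bit of mean $\frac12+\sigma_uT_u$, supplied by $u$.
\item On an edge with two active endpoints, each endpoint $u$ supplies a bit of mean $\frac12+2\sigma_uT_u$. A fair coin selects one of the two bits.
\end{itemize}
The labels depend on $\sigma_u$ only through the vector $Y_u$ of the $d_u$ bits supplied by $u$. Let $P_+$ and $P_-$ be the two possible laws of $Y_u$, and let $o_u=\sum_y\min\{P_+(y),P_-(y)\}$ be their overlap.

The overlap of product laws is at least the product of the overlaps. A single bit of mean $\frac12\pm2T_u$ has overlap $1-4T_u\ge1-4\gamma$. For an even number $\ell$ of bits of mean $\frac12\pm T_u$, the balanced strings contribute
\[
\binom{\ell}{\ell/2}\big(\tfrac14-T_u^2\big)^{\ell/2}\ge\frac{e^{-\ell h(T_u)}}{\ell+1}\,.
\]
Adding a bit cannot increase the overlap, so
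\begin{equation}\label{e:overlap}
o_u\ge(1-4\gamma)^{k_u}\,\frac{e^{-(d_u+1)h(T_u)}}{d_u+2}\,.
\end{equation}

Let the variables $\xi_u$ be i.i.d.\ uniform on $[0,1]$, independent of $T$ and $\sigma$. If $u$ is active and $\xi_u\le o_u$, draw $Y_u$ from $\min\{P_+,P_-\}/o_u$ and call $u$ \emph{hidden}. For any other active $u$, draw $Y_u$ from the normalized remainder of $P_{\sigma_u}$. This gives the labels their correct law. Given $T$, $\xi$ and all training labels, the signs of the hidden vertices are independent and uniform.

\emph{Choice of targets.} Let $S$ attain $\Gamma(F)$. Each $e=uv\in S$ has a point $(a,b)\in A_e(S)$ with
\[
(\omega(a/d_u)-\ve)_++(\omega(b/d_v)-\ve)_+\ge\gamma+\ve .
\]
Since $\gamma/K\le\ve$, there are nonnegative multiples $t_1,t_2$ of $\gamma/K$ with $t_1+t_2=\gamma$, where $t_1$ is at most the first summand and $t_2$ is at most the second. The function $h$ is superadditive and $h(\ve)\ge2\ve^2$. Therefore
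\begin{equation}\label{e:slack}
d_u\big(h(t_1)+2\ve^2\big)\le a\quad\text{if }t_1>0,\qquad d_v\big(h(t_2)+2\ve^2\big)\le b\quad\text{if }t_2>0 .
\end{equation}
Some pair $(t_1,t_2)$ is shared by all edges of a set $S'\subseteq S$ with $|S'|\ge|S|/(K+1)$. Give the origins of these edges \emph{level} $t_1$, and their destinations level $t_2$. Put $\nu_e=1/|S'|$ and $\nu_u=\deg_{S'}(u)/|S'|$.

A vertex $u$ of level $t>0$ is \emph{marked} if $T_u=t$ and $\xi_u\le e^{-d_u(h(t)+\ve^2)}$. A vertex of level $0$ is marked if $T_u=0$. Marks are independent. Let $\beta_u$ be the probability that $u$ is marked.

For $e=uv\in S'$, the definition of $A_e(S)$ gives
\[
\nu_u\le(K+1)e^{-a},\qquad \nu_v\le(K+1)e^{-b},\qquad \nu_e\le(K+1)e^{-a-b}.
\]
By~\eqref{e:slack}, $\beta_u\ge(\kappa/K)e^{-a+\ve^2d}$ if $t_1>0$, while $\beta_u=1-\kappa$ if $t_1=0$. The same holds for $v$, with $b$ and $t_2$. At least one level is positive and $d\to\infty$. Hence
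\begin{equation}\label{e:spread}
\max_{u\text{ of positive level}}\frac{\nu_u}{\beta_u}\to0,\qquad \max_{e=uv\in S'}\frac{\nu_e}{\beta_u\beta_v}\to0 .
\end{equation}

\emph{Many targets are marked at both ends.} Give $e=uv\in S'$ the weight $\nu_e/(\beta_u\beta_v)$ if both endpoints are marked, and weight $0$ otherwise. Let $Z$ be the total weight, and let $Z_u$ be the weight of the edges at $u$. Then $\E Z=1$. The numbers $\nu_u$ sum to one on each side, so~\eqref{e:spread} gives
\[
\operatorname{Var}Z\le\sum_u\nu_u^2\Big(\frac1{\beta_u}-1\Big)+\sum_{e=uv}\frac{\nu_e^2}{\beta_u\beta_v}\le2\kappa+o(1).
\]
Thus $\Pr(Z<\frac34)\le32\kappa+o(1)$. Similarly,
\[
\E Z_u^2\le\frac{\nu_u^2}{\beta_u}+\sum_{e=uv\ni u}\frac{\nu_e^2}{\beta_u\beta_v}\,,
\]
and these bounds sum to $o(1)$ over the vertices of positive level. So the maximum of $Z_u$ over these vertices tends to $0$ in probability.

Call $e=uv$ \emph{tame} if $k_u\le\sqrt\kappa\,d_u$ and $k_v\le\sqrt\kappa\,d_v$. Since $u$ and $v$ are not adjacent in $H$, this event is independent of their marks. By Markov's inequality, it fails with probability at most $2\sqrt\kappa$. So the weight of the edges that are not tame exceeds $\frac14$ with probability at most $8\sqrt\kappa$.

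Fix an integer $\ell$. With probability at least $1-\delta-o(1)$, the tame edges have weight at least $\frac12$ and every vertex of positive level has $Z_u<1/(4\ell)$. On this event, we can greedily select $\ell$ tame edges that are marked at both ends and share no vertex of positive level. The selection depends only on $T$ and $\xi$. By~\eqref{e:overlap} and the choice of $\kappa$, all their endpoints of positive level are hidden once $d$ is large.

\emph{Conclusion.} Condition on $T$, $\xi$, the training labels and the algorithm's own randomness. Each selected edge, independently and with probability at least $\frac14$, has all its hidden signs opposite to the algorithm's prediction. In that case its margin is $t_1+t_2=\gamma$ and the prediction differs from $y^*_e$. The success probability is therefore at most $\delta+(3/4)^\ell+o(1)$. Since $\ell$ is arbitrary, the theorem follows.
\end{proof}

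\begin{proof}[Proof of Theorem~\ref{t:exceptions}]
Take $k=\lfloor n/(4\Delta)\rfloor$ disjoint gadgets, and leave any remaining nodes isolated. A gadget consists of four sets $U_1,\dots,U_4$ of $\Delta$ nodes each. It has all edges from $U_1$ to $U_2$ and all edges from $U_3$ to $U_4$. It also has $b=\lfloor\ln n/(10\alpha)\rfloor$ edges from $U_1$ to $U_4$, which we call bridges.

For each gadget, draw an independent fair bit $\zeta$. Set $p=\zeta$ on $U_1$ and $q=1-\zeta$ on $U_2$, and set all other parameters to $\frac12$. Labels outside the bridges are then fair bits. Each bridge has margin $\frac14$ and $y^*_e=2\zeta-1$. Its label $z_e$ can be generated as a copy of $\zeta$ with probability $\frac12$, and as a fresh fair bit otherwise.

Call a gadget poor if at most $\frac32\alpha b$ of its bridges are training edges. Since $\alpha b\to\infty$, Chebyshev's and Markov's inequalities show that, with high probability, at least $k/2$ gadgets are poor. Each poor gadget has at least $b/4$ test bridges. So an algorithm that abstains on at most $kb/16$ edges must predict a bridge in at least $k/4$ poor gadgets, and these gadgets are determined independently of the labels.

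In each of them, independently, all training bridges carry fresh bits with probability at least $2^{-3\alpha b/2}\ge n^{-1/9}$. Since $k\ge\lfloor\sqrt n/4\rfloor$, the number of gadgets where this happens tends to infinity in probability. Their bits $\zeta$ are independent of all the training labels. The algorithm therefore errs on at least one of them with high probability. Finally, $kb/16\ge cn\ln n/(\alpha\Delta)$ for an absolute constant $c>0$ and all large $n$.
\end{proof}

\end{document}
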